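# Uniform Posterior Consistency and Coverage in Nonparametric Regression by Stochastic Ordering

Claude

*Autonomous unpublished manuscript*

## Summary

We show that Doob's consistency theorem has no exceptional set for a class of nonparametric regression models. Suppose that the responses have a monotone likelihood ratio over an open parameter interval, and that the prior is totally positive and charges all uniform balls. Then the posterior is consistent in the uniform norm at every continuous regression function and for every dense design, even one chosen sequentially from the data. No sieve, entropy bound or Kullback-Leibler condition is needed.

The proof embeds the frequentist experiment in a correctly specified Bayesian experiment with larger responses. The same device gives credible bands whose frequentist coverage holds at all sample sizes and under all designs. For a multiscale series prior their width has the minimax order on regular designs, and in Poisson regression they narrow where the mean is small or zero. For Matérn priors on an interval, the consistency statement holds if and only if the smoothness is at most $1/2$.

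**Key words:** Bayesian; credible band; Doob's theorem; monotone likelihood ratio; Poisson regression; sequential design; total positivity.

## 1 Introduction

Doob (1949) proved that posteriors are consistent outside a set of prior probability zero. The exceptional set matters, even in binary regression (Diaconis & Freedman, 1993). Consistency at a given regression function is therefore usually proved by the testing method of Schwartz (1965), as in Ghosal & Roy (2006), Choi & Schervish (2007) and Ghosal & van der Vaart (2007).

Pillai, Wolpert & Clyde (2007) proposed to base such a proof for Poisson regression on two properties: a monotone likelihood ratio (MLR), and positive prior mass on uniform balls. Their conclusion concerns the empirical $L_1$ distance, is restricted to a sieve, and requires means bounded away from zero. (We do not use their Lemma 2.2, whose type II bound fails as printed because the statistic is normalized by $n^2$.)

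Less is known about stronger norms and coverage. Results include those of Giné & Nickl (2011), Xiang & Walker (2013), Castillo (2014), Sniekers & van der Vaart (2015), Yoo & Ghosal (2016), Ročková & Rousseau (2021), Giordano et al. (2023) and Dolera et al. (2026). They treat particular likelihoods or priors, and do not allow covariates to depend on earlier responses. For sequential designs, Bect et al. (2019) prove consistency at almost every function under a Gaussian prior. The standard frequentist bands for such designs inflate the posterior standard deviation by a factor that, for Matérn priors, can be a power of $n$ (Chowdhury & Gopalan, 2017; Vakili et al., 2021).

Here we use the MLR property to order the posterior itself. For a totally positive prior, this carries Doob's conclusion from almost every function to every function, in the uniform norm and for arbitrary sequential designs (Theorem 2.1). In the quantitative version (Theorem 2.2), the exponentially small ball probability of the usual theory is replaced by a one-sided probability that is only polynomially small in our examples. We know of no earlier results of this generality.

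The ingredients have a history. Monotonicity of posteriors in the data is classical (Karlin & Rinott, 1980; Fahmy et al., 1982). Kleijn (2021) transfers Bayesian limits to fixed parameters through a likelihood-ratio condition, where we use a coupling. Our supermartingales are of the kind used by Walker (2004) and Waudby-Smith & Ramdas (2020). Deducing convergence everywhere from order preservation is the idea behind Korovkin's theorem on positive operators.

## 2 Main Results

Let $\mathcal X$ be a compact metric space and $T\subset\mathbb R$ an interval. Let $\Theta$ be the set of continuous functions $\theta:\mathcal X\to T$, with the uniform norm $\|\cdot\|$ and its Borel $\sigma$-field.

Let $\{P_t:t\in T\}$ be distinct distributions on $\mathbb R$, with distribution functions $F_t$ and jointly measurable densities $p_t(y)$ with respect to a $\sigma$-finite measure $\mu$. We assume that $t\mapsto p_t(y)$ is bounded and lower semicontinuous for each $y$, and that

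$$p_t(y)\,p_s(y')\le p_s(y)\,p_t(y')\qquad\text{for } s\le t,\ y\le y'. \tag{1}$$

Integrating (1) over $y\le c<y'$ shows that $F_t\le F_s$. The Poisson and Bernoulli families qualify, with any continuous increasing link. So do all log-concave location families, including irregular ones such as the shifted exponential.

A *design* is a sequence of measurable maps $\chi_n$ into $\mathcal X$, together with an auxiliary random element $\omega$ whose law does not depend on $\theta$. The model is

$$X_n=\chi_n(\omega,Y_1,\dots,Y_{n-1}),\qquad Y_n\mid\omega,Y_1,\dots,Y_{n-1}\sim P_{\theta(X_n)}. \tag{2}$$

This covers fixed, random and sequentially chosen covariates. Write $\mathbb P_\theta$ for the law of $(X_n,Y_n)_{n\ge1}$, set $N_n(Q)\equiv\#\{i\le n:X_i\in Q\}$, and let $D$ be the set of subsequential limits of $(X_n)$. The design is *dense* if $D=\mathcal X$ almost surely.

For a prior $\Pi$, the posterior is

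$$\Pi_n(d\theta)\propto\prod_{i\le n}p_{\theta(X_i)}(Y_i)\,\Pi(d\theta).$$

If $\theta_0$ is in the support of $\Pi$, our assumptions make the normalizing constant finite and $\mathbb P_{\theta_0}$-almost surely positive.

A density $f$ with respect to a product of $\sigma$-finite measures on $\mathbb R^m$ is *multivariate totally positive of order two* ($\mathrm{MTP}_2$) if

$$f(u)f(v)\le f(u\wedge v)f(u\vee v)\qquad\text{for all } u,v, \tag{3}$$

with minima and maxima taken coordinatewise. We call $\Pi$ *totally positive* if it is the law of $g\circ W$, where $g:\mathbb R\to T$ is continuous and nondecreasing, and $W$ is a continuous process whose values at any finitely many distinct points have an $\mathrm{MTP}_2$ density.

Examples of such $W$ are Brownian motion, the Ornstein-Uhlenbeck process, and other one-dimensional diffusions with continuous transition densities (Karlin & McGregor, 1959). On finite $\mathcal X$, Markov random fields with convex potentials in the pairwise differences are examples too. Section 3 gives more, in every dimension.

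**Theorem 2.1.** *Let $\Pi$ be totally positive, and let $\theta_0\in\Theta$ satisfy*

$$\Pi(\theta_0\le\theta\le\theta_0+\delta)>0\quad\text{and}\quad\Pi(\theta_0-\delta\le\theta\le\theta_0)>0\qquad\text{for all }\delta>0. \tag{4}$$

*Then for every design and every $\epsilon>0$,*

$$\lim_{n\to\infty}\Pi_n\Big(\max_{x\in D}|\theta(x)-\theta_0(x)|>\epsilon\Big)=0\qquad\mathbb P_{\theta_0}\text{-almost surely.}$$

Condition (4) holds whenever $\Pi$ charges all uniform balls and $\theta_0$ takes values in the interior of $T$. It holds for every $\theta_0\in\Theta$ if $T$ is closed, $g$ is the nearest-point map onto $T$, and $W$ has full support in $C(\mathcal X)$. For such $W$, Poisson regression with mean $\max(W,0)$ is thus uniformly consistent on dense designs at every continuous $\theta_0\ge0$.

For the finite-sample version, set

$$I(s,t)\equiv-2\log\int\sqrt{p_sp_t}\,d\mu,\qquad \operatorname{osc}_Q\theta\equiv\max_Q\theta-\min_Q\theta.$$

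**Theorem 2.2.** *Let $\Pi$ be totally positive, with $\theta_0$ in its support. Let $Q\subset\mathcal X$ be closed and nonempty, let $s\in\mathbb R$, and suppose that*

$$q\equiv\Pi(\theta\ge\theta_0\text{ on }\mathcal X,\ \theta\le s\text{ on }Q)>0.$$

*Fix any design and any $a\in(0,1)$.*

*(a) With $\mathbb P_{\theta_0}$ probability at least $1-a$,*
$$\Pi_n(\theta\le s\text{ on }Q)>aq\qquad\text{for all }n.$$

*(b) Suppose that $s<t$ both lie in $T$. Take real numbers $0\le c\le I(s,t)$ and $\eta\ge0$, and set $w\equiv\Pi(\operatorname{osc}_Q\theta>\eta)$. With $\mathbb P_{\theta_0}$ probability at least $1-2a$,*
$$\Pi_n\Big(\max_Q\theta>t+\eta\Big)\le\frac{e^{-cN_n(Q)}+w}{a^2q}\qquad\text{for all }n.$$

Our assumptions are invariant under changing the signs of $Y$, $\theta$ and $W$. Each one-sided statement therefore has a mirror image, with the order on $T$ reversed.

Both proofs rest on two facts, which we establish in turn:

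I) Increasing the responses increases the posterior.

II) Responses generated by $\theta_0$ are dominated by those of a correctly specified Bayesian experiment with the same covariates, on an event of known prior probability.

### 2.1 Monotonicity of the posterior

An *upper event* is a set of the form $\{\theta:\theta(x)>b(x)\text{ for some }x\in F\}$, where $F\subset\mathcal X$ and $b$ is continuous.

**Lemma 2.3.** *Let $\Pi$ be totally positive. Fix covariates $x_1,\dots,x_n$ and response vectors $y\le y'$ for which both posteriors are defined. Then $\Pi(A\mid y)\le\Pi(A\mid y')$ for every upper event $A$.*

*Proof.* We may replace $F$ by a countable dense subset and then, by monotone convergence, assume it finite. Consider the values of $W$ on $F\cup\{x_1,\dots,x_n\}$. Let $f$ be their prior density, and let $j(i)$ be the coordinate belonging to $x_i$. Their two posterior densities are

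$$f_1(u)\propto f(u)\prod_ip_{g(u_{j(i)})}(y_i),\qquad f_2(u)\propto f(u)\prod_ip_{g(u_{j(i)})}(y_i').$$

Applying (3) to $f$ and (1) to each likelihood factor gives

$$f_1(u)f_2(v)\le f_1(u\wedge v)f_2(u\vee v).$$

The Holley-Preston inequality (Preston, 1974; Karlin & Rinott, 1980, §2) states that two probability densities so related satisfy $\int\phi f_1\le\int\phi f_2$ for every bounded, measurable, coordinatewise nondecreasing $\phi$. The indicator of $A$ is such a function of the values of $W$. ∎

### 2.2 A dominating Bayesian experiment

One could draw $\theta'\ge\theta_0$ and generate both sets of responses from common uniform variables. In a sequential design, however, the covariates would then reveal information about $\theta'$ that Bayes' formula ignores. We avoid this by coupling through the predictive distribution.

**Lemma 2.4.** *Fix a design and a Borel set $B\subset\{\theta\ge\theta_0\}$ with $\Pi(B)>0$. There is a second design with the following property. Let $\mathbb P'$ be the law under which $\theta'\sim\Pi$ and $(X_n,Y_n')$ follow (2) with parameter $\theta'$ and the second design. Then there are random variables $Y_n$ such that, under*
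$$\mathbb P^B\equiv\mathbb P'(\,\cdot\mid\theta'\in B),$$
*the sequence $(X_n,Y_n)$ has the law $\mathbb P_{\theta_0}$ of the original design, and $Y_n\le Y_n'$ for all $n$ almost surely.*

*Proof.* The second design has auxiliary element $(\omega,V_1,V_2,\dots)$, where the $V_n$ are independent uniform variables, independent of $\omega$. Write $\Pi_n'$ for the posterior based on $(X_i,Y_i')_{i\le n}$. Recursively, set

$$X_n\equiv\chi_n(\omega,Y_1,\dots,Y_{n-1}),\qquad G_n\equiv\int F_{\theta(X_n)}\,\Pi_{n-1}'(d\theta\mid B).$$

After observing $Y_n'$, set

$$U_n\equiv G_n(Y_n'-)+V_n\big[G_n(Y_n')-G_n(Y_n'-)\big],\qquad Y_n\equiv F_{\theta_0(X_n)}^{-1}(U_n),$$

where the inverse is the quantile function. If any of these expressions is undefined, or if $U_n\in\{0,1\}$, put $Y_n=0$. This has $\mathbb P^B$ probability zero. Each $X_n$ is a function of $\omega$ and $(V_i,Y_i')_{i<n}$ alone, so we have defined a design.

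Let $\mathcal H_{n-1}$ be the $\sigma$-field generated by those variables. Under $\mathbb P^B$ and given $\mathcal H_{n-1}$, Bayes' formula shows that $Y_n'$ has distribution function $G_n$, and $V_n$ is uniform and independent of it. By the distributional transform (Rüschendorf, 2009), $U_n$ is conditionally uniform and $Y_n'=G_n^{-1}(U_n)$ almost surely.

Hence $Y_n$ has conditional law $P_{\theta_0(X_n)}$ given $\mathcal H_{n-1}$, and so also given $\omega,Y_1,\dots,Y_{n-1}$. This is (2). Finally, $\theta\ge\theta_0$ on $B$ implies $G_n\le F_{\theta_0(X_n)}$, and so $Y_n\le Y_n'$. ∎

Together the lemmas show that, $\mathbb P^B$-almost surely,

$$\Pi_n(A)\le\Pi_n'(A)\qquad\text{for all }n\text{ and all upper events }A. \tag{5}$$

Let $\mathcal G_n$ be generated by $\omega$, all the $V_i$, and $Y_1',\dots,Y_n'$. Under $\mathbb P'$, the measure $\Pi_n'$ is the conditional law of $\theta'$ given $\mathcal G_n$.

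### 2.3 Proof of Theorem 2.1

Apply Lemma 2.4 with $B\equiv\{\theta_0\le\theta\le\theta_0+\epsilon/2\}$. We first carry out Doob's argument under $\mathbb P'$.

Fix a countable base of open sets in $\mathcal X$. Call $\theta$ *compatible* with the data if

$$\frac1{N_n(O)}\sum_{i\le n}\mathbf 1_{\{X_i\in O\}}\Big[\mathbf 1_{\{Y_i'\le y\}}-F_{\theta(X_i)}(y)\Big]\to0$$

for every rational $y$ and every basic set $O$ that is visited infinitely often. This property is jointly measurable in $\theta$ and the data. For $\theta=\theta'$, dividing the $i$th summand by $N_i(O)\vee1$ gives the increments of an $L_2$-bounded martingale. By Kronecker's lemma, $\theta'$ is almost surely compatible.

Any two compatible functions agree on $D$. Indeed, suppose that $\theta_1(x)<\theta_2(x)$ at some $x\in D$. Then there are $s,t\in T$ with $\theta_1\le s<t\le\theta_2$ on a basic neighborhood $O$ of $x$, which is visited infinitely often. Since $P_s\ne P_t$, some rational $y$ has $F_s(y)>F_t(y)$. The two averages differ by at least $F_s(y)-F_t(y)$, so they cannot both tend to zero.

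Let $\Pi_\infty'$ be the conditional law of $\theta'$ given $\mathcal G_\infty$. It is almost surely carried by compatible functions, hence by $\{\theta=\theta'\text{ on }D\}$. Martingale convergence, applied to a countable convergence-determining class on $C(\mathcal X)$, shows that $\Pi_n'\to\Pi_\infty'$ weakly, almost surely. The portmanteau theorem for closed sets gives

$$\Pi_n'\Big(\max_D(\theta-\theta')\ge\epsilon/2\Big)\to0\qquad\mathbb P'\text{-almost surely.}$$

Since $\Pi(B)>0$, this also holds $\mathbb P^B$-almost surely. Under $\mathbb P^B$ we have $\theta'\le\theta_0+\epsilon/2$, so (5) yields

$$\Pi_n\Big(\max_D(\theta-\theta_0)>\epsilon\Big)\le\Pi_n'\Big(\max_D(\theta-\theta')\ge\epsilon/2\Big)\to0.$$

The left side is a measurable function of $(X_i,Y_i)_{i\ge1}$, because $\max_Df=\limsup_if(X_i)$ for continuous $f$. That sequence has law $\mathbb P_{\theta_0}$. The mirror image argument completes the proof. ∎

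### 2.4 Proof of Theorem 2.2

We need a least-favorable-pair property that is familiar from robust testing.

**Lemma 2.5.** *Let $s<t$ lie in $T$. If $p$ is a mixture of $\{p_r:r\le s\}$ and $\tilde p$ is a mixture of $\{p_r:r\ge t\}$, then $\int\sqrt{p\tilde p}\,d\mu\le e^{-I(s,t)/2}$.*

*Proof.* See the Appendix. ∎

Apply Lemma 2.4 with $B$ the event that defines $q$. For a Borel set $A$, put

$$R_n(A)\equiv\frac{\Pi_n'(A)}{\Pi_n'(B)},\qquad p_n^A\equiv\int p_{\theta(X_n)}\,\Pi_{n-1}'(d\theta\mid A).$$

Then

$$R_n(A)=R_{n-1}(A)\,\frac{p_n^A(Y_n')}{p_n^B(Y_n')},$$

with $R_n(A)=0$ if $R_{n-1}(A)=0$. Under $\mathbb P^B$, the conditional density of $Y_n'$ given $\mathcal G_{n-1}$ is $p_n^B$. Hence $R_n(A)$ is a nonnegative supermartingale. We use Ville's inequality: such a process, started at $M_0>0$, ever reaches $M_0/a$ with probability at most $a$.

Taking $A=\Theta$ shows that, with probability at least $1-a$, we have $\Pi_n'(B)>aq$ for all $n$. The event $\{\theta\le s\text{ on }Q\}$ contains $B$, and its complement is an upper event. So (5) proves (a).

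For (b), the upper event $\{\max_Q\theta>t+\eta\}$ is contained in $A_0\cup A_1$, where

$$A_0\equiv\{\theta\ge t\text{ on }Q\},\qquad A_1\equiv\{\operatorname{osc}_Q\theta>\eta\}.$$

With probability at least $1-a$,

$$\Pi_n'(A_1)\le R_n(A_1)\le\frac w{aq}\qquad\text{for all }n.$$

The affinity $\int(p_n^{A_0}p_n^B)^{1/2}d\mu$ is at most one, and by Lemma 2.5 it is at most $e^{-c/2}$ when $X_n\in Q$. Since $X_n$ is $\mathcal G_{n-1}$-measurable, $R_n(A_0)^{1/2}e^{cN_n(Q)/2}$ is a supermartingale. Its initial value is at most $q^{-1/2}$. Hence, with probability at least $1-a$,

$$\Pi_n'(A_0)\le R_n(A_0)\le\frac{e^{-cN_n(Q)}}{a^2q}\qquad\text{for all }n.$$

Adding the two bounds and using (5) proves (b). ∎

**Remark 2.6.** *The argument is local. Suppose that $T=\mathbb R$, that the densities are positive, and that $\Pi$ is totally positive with full support. Let $\theta_0$ be any bounded Borel function that is continuous at a given point $x$. The set $B=\{\theta\ge\theta_0,\ \theta(x)\le\theta_0(x)+\epsilon/2\}$ contains a uniform ball. Section 2.3 with this $B$ shows that the posterior of $\theta(x)$ is consistent on the event $\{x\in D\}$, however $\theta_0$ behaves elsewhere.*

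## 3 Examples

Fix $0<\beta\le1$ and $L>0$. Let $C_L^\beta$ be the set of functions $f$ on $[0,1]^d$ with $|f|\le L$ and $|f(x)-f(z)|\le L|x-z|_\infty^\beta$. A dyadic cube $Q$ of level $k$ has side $|Q|=2^{-k}$. We consider three processes, none of which depends on $n$. Each comes with an exponent $\lambda$.

1. **Uniform series** ($\lambda=0$). Let $W\equiv\sum_Q|Q|^\beta\xi_Q\mathbf 1_Q$, summed over all dyadic cubes. The $\xi_Q$ are independent and uniform on $[-2L-4,\,2L+4]$.
2. **Gaussian series** ($\lambda=1/2$). The same, with standard normal $\xi_Q$.
3. **Rough Matérn process** ($\lambda=1/2$). Here $\mathcal X=[0,1]$, dyadic intervals are closed, and $W$ is the centered stationary Gaussian process with unit variance and spectral density proportional to $(1+\xi^2)^{-\nu-1/2}$, where $\nu=\beta\le1/2$.

For the series we take $\mathcal X=(\{0,1\}^d)^{\mathbb N}$, the compact space of binary expansions. Cubes are then cylinder sets, and $W$ is continuous. Continuous functions on $[0,1]^d$ are continuous on $\mathcal X$, and a dense design in $[0,1]^d$ remains dense in $\mathcal X$ for any choice of expansions.

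**Lemma 3.1.** *Each of these processes has $\mathrm{MTP}_2$ finite-dimensional densities. Its support contains $C_L^\beta$, and is all of $C(\mathcal X)$ in cases 2 and 3. There is a constant $\Lambda\ge1$ such that, for all $f\in C_L^\beta$, all $x\in\mathcal X$ and all dyadic cubes $Q$,*

$$\mathbb P\big(W\ge f\text{ on }\mathcal X,\ W(x)\le f(x)+\delta\big)\ge\delta^\Lambda,\qquad0<\delta\le1/2, \tag{6}$$

$$\mathbb P\big(\operatorname{osc}_QW>\Lambda|Q|^\beta u^\lambda\big)\le e^{-u},\qquad u\ge1. \tag{7}$$

*Proof.* See the Appendix. ∎

### 3.1 Credible bands

Let $T$ be closed, and let $\Pi$ be the law of $g\circ W$, with $g$ the nearest-point map onto $T$. Assume that for some 1-Lipschitz function $v:\mathbb R\to[0,\infty)$,

$$|t-s|\le2\sqrt{v(s)I(s,t)}+I(s,t)\qquad\text{for all }s,t\in T. \tag{8}$$

For the Poisson family with mean $t$ we have $I(s,t)=(\sqrt s-\sqrt t)^2$, so $v(s)=|s|$ will do. One may take $v(s)=|s|\wedge|1-s|$ for Bernoulli responses, $v=\sigma^2$ for $\mathsf{No}(t,\sigma^2)$ responses, and $v=0$ for standard exponential responses shifted by $t$.

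For $0<\alpha\le1/2$ and $n\ge2$, set $\ell\equiv\log(n/\alpha)$ and

$$r_n(x)\equiv\inf_{Q\ni x}\left\{|Q|^\beta\ell^\lambda+\sqrt{\frac{v(\theta_0(x))\,\ell}{N_n(Q)}}+\frac\ell{N_n(Q)}\right\}, \tag{9}$$

where $Q$ runs over dyadic cubes with $N_n(Q)\ge1$. This is the best local balance of bias and noise that these cubes offer for the realized design.

**Theorem 3.2.** *For each of the three priors there are constants $\kappa$ and $C$, depending only on $\beta$, $d$ and $L$, with the following property. Put $\tau_n\equiv(\alpha/n)^\kappa$. Let $\underline\theta_n(x)$ and $\overline\theta_n(x)$ be posterior quantiles of $\theta(x)$ of orders $\tau_n$ and $1-\tau_n$. For every design and every $\theta_0\in\Theta\cap C_L^\beta$, with $\mathbb P_{\theta_0}$ probability at least $1-\alpha$, the following hold for all $n\ge2$ at once:*

$$\underline\theta_n(x)-2/n\le\theta_0(x)\le\overline\theta_n(x)+2/n\qquad\text{for all }x, \tag{10}$$

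$$\Pi_n\big(|\theta(x)-\theta_0(x)|\le Cr_n(x)\text{ for all }x\big)>1-\tau_n. \tag{11}$$

*In particular, on this event the band (10) has width at most $2Cr_n(x)+4/n$ at $x$.*

*Proof.* Fix $n$, and note that $e^\ell\ge4$ and $e^\ell\ge n$. For each cube $Q$ choose $x_Q\in Q$, and set

$$s_Q\equiv\theta_0(x_Q)+1/n+\Lambda|Q|^\beta\big((\Lambda+1)\ell\big)^\lambda.$$

Use (6) with $\delta=1/n$ and (7) with $u=(\Lambda+1)\ell$. Since $W\ge\theta_0$ implies $\theta_0\le g\circ W\le W$, we get

$$q_Q\equiv\Pi(\theta\ge\theta_0\text{ on }\mathcal X,\ \theta\le s_Q\text{ on }Q)\ge e^{-\Lambda\ell}-e^{-(\Lambda+1)\ell}\ge e^{-(\Lambda+1)\ell}.$$

For a constant $C_1\ge1$ we also have

$$|s_Q-\theta_0(x)|\le1/n+C_1|Q|^\beta\ell^\lambda\qquad\text{for }x\in Q. \tag{12}$$

Let $k^*$ be the first level at which $C_1|Q|^\beta\ell^\lambda\le1/n$. There are at most $e^{C_2\ell}$ cubes of level at most $k^*$, for a constant $C_2$. Set

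$$a\equiv e^{-(C_2+4)\ell},\qquad\kappa\equiv C_2+\Lambda+5,\qquad u\equiv4\kappa\ell.$$

Then $aq_Q\ge\tau_n$ and $a^2q_Q\ge\tau_n^2$.

For each of these cubes, apply Theorem 2.2(a) with $s=s_Q$. For each $N\in\{1,\dots,n\}$, also apply Theorem 2.2(b) with

$$c=u/N,\qquad t=s_Q+2\sqrt{v(s_Q)c}+c,\qquad\eta=\Lambda|Q|^\beta u^\lambda.$$

If $t\in T$, then $s_Q\in T$ and (8) gives $c\le I(s_Q,t)$, while (7) gives $w\le e^{-u}$. If $t\notin T$, the event to be bounded is empty. Since $W$ and $-W$ have the same law, the mirror images apply too.

The probability that any of these statements fails is at most $2(2n+1)e^{C_2\ell}a\le\alpha/n^2$, which sums over $n\ge2$ to less than $\alpha$. Suppose that none fails.

At level $k^*$, part (a) and (12) give

$$\Pi_n\big(\theta(x)\le\theta_0(x)+2/n\big)>\tau_n\qquad\text{for every }x.$$

Hence $\underline\theta_n(x)\le\theta_0(x)+2/n$. With its mirror image, this is (10).

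Next use part (b) with $N=N_n(Q)$, for the cubes with $N_n(Q)\ge1$. It gives

$$\Pi_n\Big(\max_Q\theta>t+\eta\Big)\le2e^{-u}/\tau_n^2=2\tau_n^2.$$

The sum over cubes and over both directions is at most $4e^{C_2\ell}\tau_n^2<\tau_n$. For $x\in Q$, the Lipschitz property of $v$ gives

$$2\sqrt{v(s_Q)c}\le2\sqrt{v(\theta_0(x))c}+|s_Q-\theta_0(x)|+c.$$

By (12) and $1/n\le\ell/N$, the quantity $t+\eta-\theta_0(x)$ is therefore at most a constant times the expression in braces in (9).

Finally, consider a cube of level above $k^*$. Its ancestor $Q^*$ at level $k^*$ contains at least as many design points and has $|Q^*|^\beta\ell^\lambda\le1/n$. Replacing the cube by $Q^*$ at most doubles the expression in braces. This proves (11). ∎

**Remark 3.3.** *Fix $\alpha$. Suppose that $N_n(Q)\gtrsim n|Q|^d$ whenever $|Q|^{\beta+d}\ge(\log n)/n$, as for a regular grid. Optimizing (9) for the uniform series gives*

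$$r_n(x)\lesssim\left(\frac{v(\theta_0(x))\log n}n\right)^{\beta/(2\beta+d)}+\left(\frac{\log n}n\right)^{\beta/(\beta+d)}.$$

*The Gaussian priors lose at most a factor $\sqrt{\log n}$. For normal responses the bound is the minimax uniform rate, logarithm included (Stone, 1982). For Poisson responses the posterior contracts faster where the mean is small. Improvements of this form were obtained for frequentist estimators in related models by Patschkowski & Rohde (2016) and Ray & Schmidt-Hieber (2016).*

**Remark 3.4.** *With normal responses and a rough Matérn prior, the posterior is Gaussian. Then (10) says that, under any sequential design, $\theta_0$ stays within $\sqrt{2\kappa\log(n/\alpha)}$ posterior standard deviations of the posterior mean, up to $2/n$. For these kernels and this noise, that is the logarithmic inflation sought by Vakili et al. (2021). For general kernels, Lattimore (2023) answered a continuous-time version of their question negatively.*

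### 3.2 Smoother Gaussian priors

Total positivity cannot be dropped from Theorem 2.1, and in the Matérn scale it marks the exact boundary.

**Theorem 3.5.** *Let $\mathcal X=[0,1]$ and $T=\mathbb R$, with any response family as in Section 2. Let $\Pi$ be a centered Gaussian prior with full support and a continuously differentiable covariance function. Then there are a continuous $\theta_0$ and a nonrandom dense design such that, $\mathbb P_{\theta_0}$-almost surely,*

$$\liminf_{n\to\infty}\Pi_n(\|\theta-\theta_0\|\le M)=0\qquad\text{for every }M<\infty.$$

*Consequently, the Matérn prior is uniformly consistent at every continuous function and for every dense design if and only if $\nu\le1/2$.*

*Proof.* The first assertion is proved in the Appendix. Every Matérn prior has full support, since its reproducing kernel Hilbert space contains the smooth functions on $[0,1]$. For $\nu>1/2$ its spectral density has a finite first absolute moment, so the covariance is $C^1$. For $\nu\le1/2$, apply Lemma 3.1 and Theorem 2.1. ∎

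## 4 Discussion

For totally positive priors, the two properties singled out by Pillai et al. (2007) suffice for consistency in the uniform norm. The argument needs no smoothness beyond continuity and no regularity of the design beyond denseness. For estimating a Poisson mean, it needs no bound away from zero.

The reason is that order lets us treat one side and one location at a time. To control the posterior from above at $x$, we need prior mass on functions that exceed $\theta_0$ everywhere but are close to it only near $x$. By (6) this costs a power of $\delta$, whereas a uniform ball typically costs $\exp(-\delta^{-d/\beta})$.

The method has limits. Our rates cover $\beta\le1$ and do not adapt to unknown $\beta$. The credibility level in (10) tends to one, with an exponent that depends on $L$. Hyperpriors may destroy total positivity, and Theorem 3.5 shows that smoother Gaussian priors need assumptions on the truth or the design. We do not know whether Theorem 2.1 extends to stochastically ordered families without the MLR property.

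## Appendix

**Proof of Lemma 2.5.** Put $\rho\equiv\int\sqrt{p_sp_t}\,d\mu$. By (1), the ratio $p_t/p_s\in[0,\infty]$ is nondecreasing on $\{p_s+p_t>0\}$. Extend it to a nondecreasing function $R$ on $\mathbb R$, and for $m\ge1$ truncate its square root:

$$\psi\equiv(\sqrt R\vee m^{-1})\wedge m.$$

Since $\psi$ is nondecreasing, stochastic ordering gives

$$\int\psi p\,d\mu\le\int\psi p_s\,d\mu\le\rho+\frac1m,\qquad\int\frac{\tilde p}\psi\,d\mu\le\int\frac{p_t}\psi\,d\mu\le\rho+\frac1m.$$

By the Cauchy-Schwarz inequality, $\int\sqrt{p\tilde p}\,d\mu\le\rho+1/m$. Let $m\to\infty$. ∎

**Proof of Lemma 3.1.** We use the following facts from Karlin & Rinott (1980).

- Products and marginals of $\mathrm{MTP}_2$ functions are $\mathrm{MTP}_2$.
- If $\psi$ is log-concave, then $(u,v)\mapsto\psi(u-v)$ is $\mathrm{MTP}_2$.
- A normal density is $\mathrm{MTP}_2$ if its precision matrix has nonpositive off-diagonal entries.
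- Increasing events are positively correlated under an $\mathrm{MTP}_2$ density (the FKG inequality).

*The series.* Put $\delta_j\equiv2^{-j\beta}$. By the Borel-Cantelli lemma, the largest $|\xi_Q|$ at level $j$ is almost surely $O(j)$, so the series converges uniformly. Let $S_Q$ be the sum of $|Q'|^\beta\xi_{Q'}$ over $Q$ and its ancestors. For $Q$ of level $j$, put

$$Z_Q\equiv\delta_j^{-1}\max_Q|W-S_Q|.$$

The variable $Z_Q$ depends only on coefficients of strict descendants of $Q$, and its law is the same for all $Q$. Splitting its series into a finite part and a small independent tail shows that $\pi_0\equiv\mathbb P(Z_Q\le1)>0$.

We have $\operatorname{osc}_QW\le2\delta_jZ_Q$. In case 1, $Z_Q$ is bounded. In case 2, it has Gaussian tails by the Borell-Sudakov-Tsirelson inequality. This proves (7).

Given distinct points $x_i$, choose a level $k$ at which they lie in distinct cubes $Q_i$. The remainders $W(x_i)-S_{Q_i}$ are independent of each other and of the coefficients up to level $k$. They have log-concave densities, since log-concavity is preserved by convolution and weak limits. The joint density of the $W(x_i)$ and of all $S_Q$ up to level $k$ is thus a product of log-concave functions of single coordinates or of differences. It is $\mathrm{MTP}_2$, and so is the marginal density of the $W(x_i)$.

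For (6), call a cube of level $j$ *good* if

$$S_Q-\max_Qf\in[\delta_j,2\delta_j].$$

If its parent $Q'$ is good, then

$$0\le S_{Q'}-\max_Qf\le(L+2)\delta_{j-1}\le(2L+4)\delta_j.$$

So $Q$ is good provided that $\xi_Q$ falls in a certain unit interval inside $[-2L-4,2L+4]$. The same is true of the root. Given the coarser coefficients, this has probability at least a constant $\pi_1>0$.

Require that the root be good, along with all children of the cubes of levels $0,\dots,k-1$ that contain $x$. The minimal cubes among these partition $\mathcal X$. Require also that $Z_Q\le1$ for each minimal cube. The joint event has probability at least $(\pi_0\pi_1)^{1+k2^d}$, and on it

$$W\ge f\text{ on }\mathcal X,\qquad W(x)\le f(x)+(L+3)\delta_k.$$

Taking the least $k$ with $(L+3)\delta_k\le\delta$ gives (6).

If instead all cubes up to level $k$ are good, and $Z_Q\le1$ at level $k$, then $\|W-f\|\le(L+3)\delta_k$. This has positive probability, so $f$ is in the support. In case 2 the support contains all dyadic step functions, which are dense in $C(\mathcal X)$.

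*The Matérn process.* Regard $W$ as a process on $\mathbb R$ with covariance $K(x-z)$. The spectral formula gives $1-K(z)\le C|z|^{2\nu}$. Dudley's bound and the Borell-Sudakov-Tsirelson inequality then give (7). For these Gaussian facts and those below, see Giné & Nickl (2016, Chapter 2).

The reproducing kernel Hilbert space $\mathbb H$ has

$$\|h\|_{\mathbb H}^2\propto\int(1+\xi^2)^\sigma|\hat h(\xi)|^2d\xi,\qquad\sigma\equiv\nu+1/2\le1.$$

It contains all smooth functions of compact support, so $W$ has full support in $C[0,1]$.

Total positivity follows by an argument of Beurling-Deny type. If $\sigma=1$, the squared norm is proportional to $\int(h^2+h'^2)$. If $\sigma<1$, then for some $c_\sigma>0$,

$$(1+\xi^2)^\sigma=1+c_\sigma\int_0^\infty(1-e^{-u\xi^2})\,e^{-u}u^{-1-\sigma}\,du.$$

Moreover $\int(1-e^{-u\xi^2})|\hat h|^2d\xi$ is a positive multiple of $\mathbb E\int[h(z+\sqrt{2u}\,\zeta)-h(z)]^2dz$, with $\zeta$ standard normal. In either case, replacing $h$ by $|h|$ does not increase the norm.

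The precision matrix $\Omega$ of $(W(x_i))$ satisfies

$$b^\top\Omega b=\min\{\|h\|_{\mathbb H}^2:h(x_i)=b_i\text{ for all }i\}.$$

Hence $|b|^\top\Omega|b|\le b^\top\Omega b$. Taking $b=e_i-e_j$ gives $\Omega_{ij}\le0$ for $i\ne j$, as required.

For (6), write

$$W(z)=K(z-x)W(x)+V(z),$$

with $V$ independent of $W(x)$. At points other than $x$, the precision matrices of $V$ are submatrices of those of $W$. So $V$ also has $\mathrm{MTP}_2$ densities.

The event $\delta/2\le W(x)-f(x)\le\delta$ has probability at least a constant times $\delta$. On this event, for a constant $L'$,

$$K(z-x)W(x)-f(z)\ge\delta/2-L'|z-x|^\nu\qquad\text{for }z\in[0,1].$$

It therefore suffices to bound from below the probability that

$$V(z)\ge L'|z-x|^\nu-\delta/2\qquad\text{for }|z-x|\le1. \tag{13}$$

By Dudley's bound there is a constant $M$ such that

$$\mathbb P\Big(\max_{|z-x|\le r}|V(z)|\le Mr^\nu\Big)\ge\frac12\qquad\text{for }0<r\le1.$$

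Let $k\ge0$ be least with $(L'+M)2^{-k\nu}\le\delta/2$. Then (13) holds on $|z-x|\le2^{-k}$ with probability at least $1/2$.

Now let $r=2^{-j}$ with $0\le j<k$. Fix a smooth, compactly supported $\varphi$ with $\varphi(0)=0$ and $\varphi=1$ on $1/2\le|z|\le1$. Set

$$h_r(z)\equiv(L'+M)\,r^\nu\varphi\big((z-x)/r\big).$$

A change of variables gives $\|h_r\|_{\mathbb H}^2\propto\int(r^2+\xi^2)^\sigma|\hat\varphi(\xi)|^2d\xi$, which is bounded for $r\le1$. Since $h_r(x)=0$, it lies in the Hilbert space of $V$ with the same norm. The Cameron-Martin bound for shifted symmetric sets gives

$$\mathbb P\Big(\max_{|z-x|\le r}|V-h_r|\le Mr^\nu\Big)\ge\tfrac12e^{-\|h_r\|_{\mathbb H}^2/2}\ge\pi_2,$$

for a constant $0<\pi_2\le1/2$. On this event, (13) holds for $r/2\le|z-x|\le r$.

The restrictions of (13) to these $k+1$ regions are increasing events, each of probability at least $\pi_2$. Apply the FKG inequality on finite sets of points and pass to the limit. It shows that (13) has probability at least $\pi_2^{k+1}$. Since $k\lesssim\log(1/\delta)$, this proves (6). ∎

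**Proof of the first assertion of Theorem 3.5.** Let $W\sim\Pi$ have covariance $K(x,y)$. Full support implies that its covariance matrices at distinct points are nonsingular. For distinct $z_1,z_2,\dots$, define linear operators on $C[0,1]$ by

$$J_mf(x)\equiv\mathbb E\big[W(x)\mid W(z_j)=f(z_j),\ j\le m\big].$$

Vazquez & Bect (2009) discuss the relation between the norms of such operators and consistency of noiseless kriging. We first construct a dense sequence $(z_j)$ for which the norms are unbounded.

Given a finite set $Z$, let $K_Z$ be the conditional covariance given the values on $Z$. It is $C^1$. Take an open interval $O\subset[0,1]$ disjoint from $Z$. For $z\in O$,

$$K_{Z\cup\{z\}}(x,y)=K_Z(x,y)-\frac{K_Z(x,z)K_Z(z,y)}{K_Z(z,z)}.$$

We claim that its derivative in $y$ at $y=z$ is nonzero for some $x$ and some $z\in O$. Otherwise $\partial_2K_Z(x,z)=b(z)K_Z(x,z)$ for all $x$ and all $z\in O$, with $b$ continuous. Solving this equation shows that $K_Z$ has rank one on $O\times O$, which contradicts nonsingularity.

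Fix such $x$ and $z$, and add $z$ and $z+h$ to $Z$. The coefficient of $W(z+h)$ in the conditional mean of $W(x)$ is

$$\frac{K_{Z\cup\{z\}}(x,z+h)}{K_{Z\cup\{z\}}(z+h,z+h)}.$$

As $h\downarrow0$, the numerator has exact order $h$. The denominator is positive and at most $\mathbb E[W(z+h)-W(z)]^2$, which is $o(h)$ because $K$ is symmetric and $C^1$. So two added points can make the operator norm as large as we wish.

Alternating this step with the addition of points from a dense sequence gives a dense $(z_j)$ with $\sup_m\|J_m\|=\infty$. By the uniform boundedness principle, some continuous $\theta_0$ has $\sup_m\|J_m\theta_0\|=\infty$.

The design proceeds in stages, and stage $m$ cycles through $z_1,\dots,z_m$. If that stage continued forever, the posterior of $(\theta(z_j))_{j\le m}$ would be consistent. For independent Cauchy priors on these values, this is Theorem 2.1 on a finite space. The Gaussian prior has a bounded, positive, continuous density with respect to that one, so it is consistent too.

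We may therefore end stage $m$ at a nonrandom time $n_m$, after at least one full cycle, so that with probability at least $1-2^{-m}$,

$$\Pi_{n_m}\big(\|J_m\theta-J_m\theta_0\|\le1\big)\ge1-2^{-m}.$$

By the Borel-Cantelli lemma, this holds almost surely for all large $m$. The resulting design is dense.

The likelihood at time $n_m$ depends only on $(\theta(z_j))_{j\le m}$. Under $\Pi_{n_m}$, therefore, $\theta(x)-J_m\theta(x)$ is centered normal with variance at most $\max K$. Let $x_m$ maximize $|J_m\theta_0|$. Along a subsequence with $\|J_m\theta_0\|\to\infty$, we conclude that $\Pi_{n_m}(|\theta(x_m)|\le M)\to0$ for every $M$. Since $\theta_0$ is bounded, the assertion follows. ∎
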